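# The Price of Robustness in Online Active Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeling only the observations of large norm divides the error of least squares by a factor $\phi$ when the linear model is exact, but it is inconsistent when the model is slightly wrong. We determine how much of this gain is compatible with robustness. Consider white subgaussian covariates in $\mathbb R^d$, unit noise and $k$ labels. Among algorithms with error $d/(kg)$ under the linear model, where $g\le\phi$, the least worst-case error under a small nonlinear perturbation is
$$\frac{1+o(1)}{k}\,\max\Big\{(\mathbf E\|X\|)^2,\ 2\log g\cdot\max_{\|u\|=1}(\mathbf E|\langle u,X\rangle|)^2\Big\}$$
as $d+\log g\to\infty$, for large $k$ and long streams. For Gaussian covariates this is $\max\{d,\frac4\pi\log g\}/k$, so robustness is free up to a gain of $e^{\pi d/4}$ and no further. We give an online algorithm attaining the bound, and show that natural hybrids of thresholding and random sampling do not attain it.

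## 1 Introduction

In online active linear regression, a learner sees $n$ covariate vectors one at a time and may buy the labels of $k$ of them. Riquelme, Johari and Zhang [14] proposed to label the vectors whose norm exceeds a threshold. Under an exact linear model this lowers the error from about $d/k$ to about $d/(k\phi)$. For Gaussian covariates the gain $\phi$ grows without bound with $n/k$.

To see what can go wrong, consider a laboratory that can assay only a few of the compounds it receives. Thresholding tells it to assay the most unusual ones. If the response bends slightly between typical and unusual compounds, the laboratory fits the wrong slope, and further assays of the same kind will not reveal this. In the experiments of [14] on real data, the gain does disappear for large $k$. Its authors leave open whether added random or stratified sampling can detect nonlinearity and set the share of labels spent on thresholding.

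We answer this question with matching upper and lower bounds. First, we give an algorithm that keeps any gain $g\le\phi$ under the linear model and has the worst-case error displayed in the abstract (Theorem 3.1). Second, we show that no algorithm with gain $g$ does better, even if it may query arbitrary points (Theorem 4.1). For Gaussian data in high dimension, the whole gain of thresholding can therefore be kept with no first-order loss against random sampling, unless the stream is doubly exponential in $d$. In fixed dimension, an unbounded gain forces an unbounded loss.

Third, we show that simpler hybrids fall short (Theorem 4.2). For Gaussian data, a rule that selects without reading labels and keeps the whole gain is worse than optimal by an unbounded factor. A rule that switches adaptively between thresholding and random sampling loses at least a factor $\pi/2$ when $g$ is large.

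Design for approximately linear models goes back to Box and Draper [3]. Sampling in proportion to $\|x\|$ and reweighting, which gives the term $(\mathbf E\|X\|)^2$, is known from the work of Wiens [17]; we claim no novelty for that term alone. The closest work in the streaming model is that of Sabato and Munos [15], who allow misspecification and gain a distribution-dependent constant factor over passive learning. Chen and Price [5] obtain the optimal order of label complexity for agnostic regression. Li, Zrnic and Candès [13] protect active inference against being worse than uniform sampling. These works do not ask for the gain of thresholding at the same time.

In estimation theory, Bickel [2] and Brown and Low [4] showed that improving the risk by a factor $g$ at one point costs a factor of order $\log g$ elsewhere. Our lower bound uses this two-point idea. Green and Strawderman [9] and Armstrong, Kline and Sun [1] combine an unbiased estimate with a possibly biased one. There the data are given, whereas here the two estimates and the test between them compete for one budget. Our test follows Chernoff's principle [6] of finding the most informative experiment and repeating it. The search for that experiment uses the multiscale allocation of Levin's work investment strategy [8] and of Hyperband [12].

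Section 2 states the problem, Section 3 gives the algorithm and its guarantee, and Section 4 gives the lower bounds. Section 5 concludes. Complete proofs are in the appendix.

## 2 Problem Definition

We observe $n$ i.i.d. vectors from a known distribution $\mathbf D$ on $\mathbb R^d$. On seeing each one we decide irrevocably whether to label it, and we may label at most $k$. The label of $X$ is $Y=f(X)+e$, with independent Gaussian noise of known variance, which we scale to one.

As in [14], the covariates are white and subgaussian:
$$\mathbf E XX^T=I,\qquad \mathbf E\exp(\langle u,X\rangle^2/K^2)\le2\quad\text{for all unit }u .$$
Thresholding selects a region $\mathcal T=\{x:\sum_j\xi_jx_j^2\ge\Gamma^2\}$ of probability $k/n$. Let $\bar{\mathbf D}$ be $\mathbf D$ conditioned on $\mathcal T$. We assume the two properties on which the analysis in [14] rests: $\mathbf E_{\bar{\mathbf D}}XX^T=\phi I$ for some $\phi\ge1$, and $X/\sqrt\phi$ satisfies the same subgaussian bound under $\bar{\mathbf D}$. Both hold for Gaussian data with $\xi_j=1$ (Appendix D).

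The target is the best linear predictor $\beta(f)=\mathbf E_{\mathbf D}[Xf(X)]$. The excess prediction error of $\hat\beta$ over this predictor is $\|\hat\beta-\beta(f)\|^2$. For $0\le\eta\le1$ define
$$\mathcal F_\eta=\{\langle\theta,\cdot\rangle+h:\ \|\theta\|\le k,\ \|h\|_\infty\le\eta\},\qquad R_\eta=\sup_{f\in\mathcal F_\eta}\mathbf E\|\hat\beta-\beta(f)\|^2 .$$
The loose bound on $\theta$ keeps the risk finite when a design can be singular. Thus $R_0$ is the error under the linear model, and $R_\eta$ is the error under misspecification.

We consider sequences of problems with $K$ fixed and a desired gain $g\in[1,\phi]$, such that
$$d+\log g\to\infty,\qquad d+\log g=o(k),\qquad n/k\to\infty. \tag{1}$$
The dimension may be fixed or growing. An algorithm *has gain $g$* if $R_0\le(1+o(1))\,d/(kg)$. Put
$$A=(\mathbf E\|X\|)^2,\qquad \kappa=\max_{\|u\|=1}\mathbf E|\langle u,X\rangle|,\qquad V=\max\{A,\ 2\kappa^2\log g\}.$$

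Positive constants $c,C$ depend only on $K$, while $c_\varepsilon,C_\varepsilon$ may also depend on $\varepsilon$. Subgaussianity gives $\mathbf E\|X\|^8\le Cd^4$. Hölder's inequality then gives $cd\le A\le d$, and likewise $c\le\kappa\le1$. In particular $V\to\infty$.

## 3 Algorithm and Main Results

Under the linear model, a robust estimate is about $g$ times worse than the error we aim for. We may therefore switch to it only after a test of level $o(1/g)$. For large $g$ this test can consume most of the budget. That budget is also needed for thresholding if the model is right, and for robust estimation if it is wrong.

Three ideas resolve the conflict. A cheap screen decides whether the expensive test is run at all. The expensive test spends its labels on one small region where the fitted model fails. Finally, the robust correction is shrunk in proportion to the time the test took, since a long test indicates that there is little to correct.

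### 3.1 Guarded Thresholding Algorithm

Fix a small $\varepsilon>0$ with $1/\varepsilon$ an integer. A *block* is $m=\lfloor\varepsilon k\rfloor$ labels. Let $M=1/\varepsilon-5$.

Each arriving $X$ is rounded at random to the grid $\varepsilon\mathbb Z^d$ by setting $X'=\varepsilon\lfloor X/\varepsilon+U\rfloor$, with $U$ uniform on $[0,1)^d$. Then $\mathbf E[X'\mid X]=X$. To *probe* a grid point $z$ is to label only observations with $X'=z$.

Call $g$ *moderate* if $\log g\le\varepsilon^5d$, and *large* otherwise. If $g$ is moderate, let $\mathcal C$ be the whole grid. If $g$ is large, let $\mathcal C$ be a set of grid points, supplied by Lemma A.1, such that
$$\|z\|^2\le C_\varepsilon\log g\ \text{ and }\ \mathbf P(X'=z)\ge g^{-C_\varepsilon}\ \text{ for } z\in\mathcal C,\qquad \mathbf P(X'\notin\mathcal C)\le2g^{-4}. \tag{2}$$
Let $w(z)=\min\{\|z\|,\sqrt d/\varepsilon\}$ and $\bar w=\mathbf Ew(X')$.

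**Algorithm 1 (Guarded Thresholding).**

1. *Screen.* Label one block from $\bar{\mathbf D}$ and one from $\mathbf D$. Let $\hat\theta_1,\hat\theta_2$ be their least squares estimates and $H_1,H_2$ their Gram matrices. Set
$$T=\|\hat\theta_1-\hat\theta_2\|^2-\mathrm{Tr}(H_1^{-1}+H_2^{-1}).$$
Raise an alarm if $T>\varepsilon V/k$ or if $g<d/A$.
2. *Threshold.* If there is no alarm, label $1/\varepsilon-2$ more blocks from $\bar{\mathbf D}$ and return their least squares estimate $\hat\theta_3$.
3. Otherwise work with the residuals $\tilde Y=Y-\langle\hat\theta_1,X\rangle$. If $g$ is moderate, set $\hat b_1=0$ and $I=0$, and go to step 7.
4. *Rare cells.* Label one block from $\mathbf D$. Let $\hat b_1$ be the average of $X'\tilde Y\mathbf 1\{X'\notin\mathcal C\}$.
5. *Search.* For $j=1,\dots,J=\lceil\frac56\log_2k\rceil$, draw $2^j$ independent candidates from the law of $X'$ and discard those outside $\mathcal C$. Probe each remaining candidate $m_j=\lfloor m2^{-1.1j}/15\rfloor$ times. Its score is the absolute value of its mean residual, minus $s_j=2^{0.6j}/\sqrt k$. Let $\hat z$ have the highest score, or be any point of $\mathcal C$ if no candidate remains.
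6. *Confirm.* Probe $\hat z$ one block at a time. After block $i$, stop if the sum of these $im$ residuals exceeds $(1+\varepsilon)\sqrt{2im\log g}$ in absolute value, and set $I=i-1$. If this has not happened after $M$ blocks, set $I=M$.
7. *Correct.* Label $M-I$ blocks, accepting each observation with probability $\varepsilon w(X')/\sqrt d$. Summing over these labels, return
$$\hat\beta=\hat\theta_1+\hat b_1+\frac1{Mm}\sum\frac{\bar w}{w(X')}\,X'\tilde Y\,\mathbf 1\{X'\in\mathcal C\}.$$

Every output is projected onto the ball of radius $k+1$. If the stream runs out or a Gram matrix is singular, the output is $0$. Since $\sum_{j\ge1}2^{-0.1j}<15$, step 5 uses at most one block, so at most $k$ labels are used in all.

### 3.2 Main Theorem

**Theorem 3.1.** *Assume (1) and fix $\varepsilon\le\varepsilon_0(K)$. Algorithm 1 satisfies, uniformly in $\eta\in[0,1]$,*
$$R_0\le(1+C\varepsilon+o(1))\frac d{kg},\qquad R_\eta\le\big(1+C\sqrt\varepsilon+C_\varepsilon\eta^2+o(1)\big)\frac Vk .$$
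*Consequently, if $\eta\to0$, there is an online algorithm with gain $g$ and $R_\eta\le(1+o(1))V/k$.*

For comparison, a rule that labels only points of $\mathcal T$ cannot see a perturbation supported outside $\mathcal T$. Its error $R_\eta$ is at least of order $\eta^2$, however large $k$ is.

For Gaussian data the constants are explicit. The proof is in Appendix D.

**Corollary 3.2.** *Let $\mathbf D=\mathcal N(0,I)$ and $\xi_j=1$, so that $\phi\asymp1+\log(n/k)/d$. Assume (1) with $g=\phi$, and let $\eta\to0$. There is an online algorithm with gain $\phi$ and*
$$R_\eta\le(1+o(1))\,\frac dk\,\max\Big\{1,\frac{4\log\phi}{\pi d}\Big\}.$$

If $d\to\infty$ and $\log\log(n/k)\le\pi d/4$, this is the error $d/k$ of random sampling. If $d$ is fixed and $n=k^\delta$ with $\delta>1$, it is $(\frac4\pi+o(1))\log\log k/k$.

### 3.3 Proof of Theorem 3.1

We outline the argument here and give it in full in Appendices A–C. The main case is an alarm with $g$ large.

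Let $\Delta$ be the size of the correction that $\hat\theta_1$ needs, and let $u$ be its direction. Then $\Delta$ is the expected product of the residual with $\langle u,X'\rangle$. Hence the mean residual must reach about $\Delta/\kappa$ in absolute value at some grid points, and step 5 finds one. Step 6 then ends within about $2\kappa^2\log g/\Delta^2$ labels.

Write $t=I/M$ for the fraction of the budget spent in step 6. We have just seen that $t\Delta^2$ is at most about $2\kappa^2\log g/k$. Step 7 divides by $Mm$ although it has only $(1-t)Mm$ labels. Its squared bias is therefore $t^2\Delta^2$, and its variance is about $(1-t)A/k$. Their sum is at most about
$$t\,\frac{2\kappa^2\log g}k+(1-t)\,\frac Ak\ \le\ \frac Vk .$$
This convex combination explains why the two costs enter through a maximum rather than a sum.

## 4 Lower Bound

The perturbation must be allowed to exceed the statistical error, so in this section we also assume
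$$k\eta^2/(d^2+\log g)\to\infty. \tag{3}$$

**Theorem 4.1.** *Under (1) and (3), every algorithm with gain $g$ has $R_\eta\ge(1-o(1))V/k$. This holds for any estimator, even if the algorithm may query $k$ arbitrary points adaptively.*

The proof is in Appendix E. Theorems 3.1 and 4.1 together show that $V/k$ is the optimal error to first order when $\eta\to0$ subject to (3). It is optimal up to a constant factor for every $\eta\le1$ satisfying (3).

We next consider two natural forms of the hybrid suggested in [14]. A *switching* algorithm decides before each label, using all earlier labeled points, whether to draw the next point from $\mathbf D$ or from $\bar{\mathbf D}$. An *oblivious* algorithm selects from the stream in any way that does not depend on the labels. This includes all fixed mixtures and fixed stratified designs. Both kinds may use any estimator.

**Theorem 4.2.** *Assume (1) and (3).*

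*(a) Every switching algorithm with gain $g$ has $R_\eta\ge(1-o(1))\max\{d,\,2\log g\}/k$.*

*(b) Let $\mathbf D=\mathcal N(0,I)$, $\xi_j=1$ and $\liminf\phi>1$. Every oblivious algorithm with gain $g$ has*
$$R_\eta\ge(1-o(1))\,\frac Ak\Big(\frac{\phi-g}{\phi-1}+o(1)\Big)^{-1}.$$
*If $g=\phi$, then $kR_\eta/V\to\infty$.*

The proof is in Appendix F. For Gaussian data, oblivious selection is asymptotically optimal for each of $R_0$ and $R_\eta$ separately when $\eta\to0$. Part (b) shows that selection must read the labels to do well on both.

## 5 Conclusion

The gain of thresholding can be made robust at no first-order cost while $2\kappa^2\log g\le(\mathbf E\|X\|)^2$. Beyond that point the optimal worst-case error is $2\kappa^2\log g/k$. The results are asymptotic and assume that $\mathbf D$ and the noise variance are known. They are informative when $\phi$ stays away from one, which for Gaussian data means $\log(n/k)\gtrsim d$. The second-order trade-off when $\phi\to1$, and the sparse setting of [14], are not settled here.

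# Appendix

## A Preliminaries

In Appendices A–C, $\varepsilon$ is fixed and $f=\langle\theta,\cdot\rangle+h\in\mathcal F_\eta$. All estimates are uniform in $f$ and hold far enough along the sequence (1). Passing to subsequences, we may assume that $g$ is always moderate or always large. In the large case $d\le\varepsilon^{-5}\log g$, so $g\to\infty$.

Given $X$, the coordinates of $X'-X$ are independent, centered and bounded by $\varepsilon$. Hence, for unit $u$,
$$\|X'-X\|\le\varepsilon\sqrt d,\qquad \mathbf E|\langle u,X'\rangle|\le\kappa+\varepsilon,\qquad \mathbf E|\langle u,X'\rangle|^3\le C. \tag{4}$$

**Lemma A.1.** *If $g$ is large, a set $\mathcal C$ satisfying (2) exists.*

*Proof.* A union bound over a net of the sphere gives $\mathbf P(\|X\|>C(\sqrt d+s))\le e^{-s^2}$. So $\mathbf P(\|X'\|>r)\le g^{-4}$ for some $r^2\le C_\varepsilon\log g$. The number $N$ of grid points of norm at most $r$ satisfies
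$$N\le e^{r^2}\sum_{z\in\varepsilon\mathbb Z^d}e^{-\|z\|^2}\le e^{r^2}(C/\varepsilon)^d\le g^{C_\varepsilon}.$$
Keep those with probability at least $g^{-4}/N$. ∎

The ball of radius $k+1$ contains $\beta(f)$. The projection therefore never increases the loss, and it bounds the loss by $4(k+1)^2$. Since $\log g=o(k)$, an event of probability at most $e^{-c_\varepsilon k}$ contributes $o(1/(kg))$ to the risk. We call such events *negligible*.

**Lemma A.2.** *The event that the stream runs out is negligible.*

*Proof.* Without an alarm, we need at most $(1-\varepsilon)k$ points of $\mathcal T$ among $n-m$ observations. The number available is binomial with mean $(1-o(1))k$, so Chernoff's bound applies.

With an alarm, step 1 uses at most $3\varepsilon n$ observations, outside a negligible event. In step 7 the acceptance probability is at least $c\varepsilon$, because
$$\bar w\ge\mathbf E\|X'\|-\varepsilon\,\mathbf E\|X'\|^2/\sqrt d\ge c\sqrt d.$$
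A probe has acceptance probability at least $g^{-C_\varepsilon}$. By Jensen's inequality,
$$e^{g/K^2}\le e^{\phi/K^2}\le\mathbf E_{\bar{\mathbf D}}e^{X_1^2/K^2}\le2n/k.$$
So every acceptance probability after the alarm eventually exceeds $4k/n$. By Chernoff's bound, $n/2$ further observations suffice outside a negligible event. ∎

We may therefore analyze the algorithm on an infinite stream. Given the past, each group of labeled points is then an i.i.d. sample from its intended law.

**Lemma A.3.** *Let $(P,\psi)$ be $(\mathbf D,1)$ or $(\bar{\mathbf D},\phi)$, and let $\beta_P=\psi^{-1}\mathbf E_P[Xf(X)]$. Take $N\ge m$ labeled points from $P$, with Gram matrix $H$. Their least squares estimate is $\hat\theta=\beta_P+a+\zeta$, where $a$ depends only on the covariates and, given these, $\zeta\sim\mathcal N(0,H^{-1})$. The event $\mathcal G=\{H\succeq(1-\varepsilon)N\psi I\}$ has negligible complement, and*
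$$\mathbf E[\|a\|^2;\mathcal G]\le C\eta^2d/(N\psi).$$
*Outside a negligible event, $\|\hat\theta-\theta\|\le(2\eta+\varepsilon)/\sqrt\psi$.*

*Proof.* By [16, Theorem 5.39], an $N\times d$ matrix with independent white subgaussian rows has least singular value at least $\sqrt N-C\sqrt d-s$ with probability at least $1-2e^{-cs^2}$. Since $d=o(k)$, this proves the claim about $\mathcal G$.

Put $q=f-\langle\beta_P,\cdot\rangle$. Then $a=H^{-1}\sum_ix_iq(x_i)$ and $\zeta=H^{-1}\sum_ix_ie_i$. We have $\|\beta_P-\theta\|\le\eta/\sqrt\psi$, so $\|q\|_{L^4(P)}\le C\eta$. The vectors $x_iq(x_i)$ are centered, with second moment at most $C\eta^2\psi d$. This gives the bound on $a$.

On $\mathcal G$,
$$\|\beta_P+a-\theta\|=\Big\|H^{-1}\sum_ix_ih(x_i)\Big\|\le\|H^{-1}\|^{1/2}\eta\sqrt N\le2\eta/\sqrt\psi.$$
Also $\|\zeta\|^2$ is dominated by $2\chi^2_d/(N\psi)$, which exceeds $\varepsilon^2/\psi$ only on a negligible event. ∎

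From now on we discard the negligible events of this lemma for $\hat\theta_1,\hat\theta_2,\hat\theta_3$. We write $a_i,\zeta_i$ for the terms belonging to $\hat\theta_i$.

## B Analysis of the Search

Condition on step 1, and let $F=f-\langle\hat\theta_1,\cdot\rangle$. Since $\mathbf E[X'\mid X]=X$,
$$\beta(f)-\hat\theta_1=\mathbf E[X'F(X)]=b_0+b_1,$$
where $b_0$ and $b_1$ are the contributions of $\{X'\in\mathcal C\}$ and $\{X'\notin\mathcal C\}$. Put $\Delta=\|b_0\|$ and $\omega=\Delta\sqrt k$.

By Lemma A.3, $\|F\|_{L^8(\mathbf D)}\le C(\eta+\varepsilon)$. If $g$ is large, then (2), (4) and $\phi\ge g$ also give
$$|F(X)|\le\eta+C_\varepsilon\sqrt{\log g/g}\le2\qquad\text{whenever }X'\in\mathcal C. \tag{5}$$
For large $g$, define $G(z)=\mathbf E[F(X)\mid X'=z]$ on $\mathcal C$, and $G=0$ elsewhere.

**Lemma B.1.** *Suppose $g$ is large and $\omega^2\ge V$. With probability at least $1-C_\varepsilon/\omega^2$,*
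$$|G(\hat z)|\ge(1-C\varepsilon)\Delta/\kappa.$$

*Proof.* Let $u=b_0/\Delta$, $\delta=(1-\varepsilon)\Delta/(\kappa+\varepsilon)$ and $W=(|G(X')|-\delta)_+$. By (4) and Hölder's inequality,
$$\Delta=\mathbf E[\langle u,X'\rangle G(X')]\le(\kappa+\varepsilon)\delta+C\|W\|_{3/2}.$$
Hence $\|W\|_{3/2}\ge c\varepsilon\omega/\sqrt k$.

We claim that $\mathbf P(W>2s_j)\ge2^{-j}\sqrt\omega$ for some $j\le J$. Suppose not. By (5), $W\le2\le2s_J$, so
$$\mathbf EW^{3/2}\le(2s_1)^{3/2}+\sum_{j<J}(2s_{j+1})^{3/2}\,2^{-j}\sqrt\omega\le Ck^{-3/4}\sqrt\omega .$$
Then $\|W\|_{3/2}\le C\omega^{1/3}/\sqrt k$, a contradiction since $\omega\to\infty$. So with probability at least $1-e^{-\sqrt\omega}$, some candidate $z^*$ at this level $j$ has $|G(z^*)|>\delta+2s_j$.

Call a candidate $z$ at level $l$ *accurate* if its mean residual is within $s_l+\varepsilon\Delta$ of $G(z)$. Note that $m_l\ge m2^{-1.1l}/30$, since $m2^{-1.1J}\to\infty$. By (5) the residuals are subgaussian with an absolute constant. The probability that some candidate is inaccurate is therefore at most
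$$\sum_{l\ge1}2^{l+1}\exp\big(-c_\varepsilon(2^{0.1l}+\omega^22^{-1.1l})\big)\le C_\varepsilon\exp(-c_\varepsilon\omega^{1/6}).$$
Here we used $x+\omega^2x^{-11}\ge\max\{x,\omega^{1/6}\}$ with $x=2^{0.1l}$.

If all candidates are accurate, $z^*$ scores at least $\delta-\varepsilon\Delta$, and every candidate $z$ scores at most $|G(z)|+\varepsilon\Delta$. Hence $|G(\hat z)|\ge\delta-2\varepsilon\Delta\ge(1-C\varepsilon)\Delta/\kappa$. ∎

## C Proof of Theorem 3.1

**Step 1: the risk after an alarm.** Condition on the first two blocks, and let $t=I/M$. Each summand in step 7 of the algorithm has mean $b_0$. Since $\|z\|^2/w(z)\le\|z\|+\varepsilon\|z\|^2/\sqrt d$, its second moment is at most
$$\mathbf E\|X'\|\cdot\mathbf E\Big[\Big(\|X'\|+\frac{\varepsilon\|X'\|^2}{\sqrt d}\Big)(1+F(X)^2)\Big]\le(1+C\varepsilon+C\eta^2)A .$$

If $g$ is moderate, $\hat b_1=b_1=0$. If $g$ is large, $\hat b_1$ is unbiased for $b_1$ and independent of the later steps. By (2) and Hölder's inequality,
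$$\mathbf E\|\hat b_1-b_1\|^2\le\frac{Cd}{m}\,\mathbf P(X'\notin\mathcal C)^{1/2}=o\Big(\frac d{kg}\Big).$$
As $Mm\ge(1-6\varepsilon)k$, the conditional risk is at most
$$\mathbf E\Big[t^2\Delta^2+(1-t)(1+C\varepsilon+C\eta^2)\frac Ak\Big]+o\Big(\frac d{kg}\Big). \tag{6}$$

We claim that
$$\mathbf E[t^2]\Delta^2\le(1+C\varepsilon)\,\mathbf E[t]\,\frac Vk+\frac{C_\varepsilon}k. \tag{7}$$
This is clear if $g$ is moderate, since then $t=0$. It is also clear if $\omega^2\le V$.

In the remaining case Lemma B.1 applies. Consider the running mean of the residuals during confirmation. By (5) and Chebyshev's inequality, it is within $\varepsilon\Delta$ of $G(\hat z)$ after every block, except with probability $C_\varepsilon/\omega^2$. Suppose that this event and that of Lemma B.1 both hold, and that $I\ge1$. The test did not stop after block $I$, so
$$Im\,(1-C\varepsilon)^2\Delta^2/\kappa^2\le2(1+\varepsilon)^2\log g.$$
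Thus $t\Delta^2\le(1+C\varepsilon)V/k$. The exceptional events contribute at most $\Delta^2C_\varepsilon/\omega^2=C_\varepsilon/k$. This proves (7).

By (6) and (7), the risk conditional on an alarm is at most
$$(1+C\varepsilon+C\eta^2+o(1))\,V/k. \tag{8}$$

If $g<d/A$, the alarm is always raised. Then $g$ is bounded, hence moderate, and (6) gives $R_0\le(1+C\varepsilon+o(1))d/(kg)$. Both bounds of the theorem follow. From now on assume $g\ge d/A$, so that $d/\phi\le A\le V$.

**Step 2: the risk without an alarm.** Let $\bar\beta=\beta_{\bar{\mathbf D}}$ and $\Delta_0=\|\bar\beta-\beta(f)\|$, and let $p$ be the probability of no alarm. Given the covariates of the first two blocks, $\hat\theta_1-\hat\theta_2\sim\mathcal N(v,\Lambda)$, where
$$v=\bar\beta-\beta(f)+a_1-a_2,\qquad \Lambda=H_1^{-1}+H_2^{-1}\preceq(4/m)I.$$
So $T$ has conditional mean $\|v\|^2$ and variance at most $C(\|v\|^2/m+d/m^2)$.

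Suppose $\Delta_0^2\ge8\varepsilon V/k$. By Lemma A.3 and Markov's inequality, $\|a_1-a_2\|>\Delta_0/2$ has probability at most $C_\varepsilon\eta^2d/(k\Delta_0^2)$. Otherwise $\|v\|^2\ge\Delta_0^2/4\ge2\varepsilon V/k$, and avoiding the alarm requires $T\le\|v\|^2/2$. By Chebyshev's inequality and $V\ge cd$, this has probability at most $C_\varepsilon/(k\Delta_0^2)$. Hence, whatever the value of $\Delta_0$,
$$p\,\Delta_0^2\le\big(8\varepsilon V+C_\varepsilon\eta^2d+C_\varepsilon\big)/k .$$

The estimate $\hat\theta_3$ uses fresh data, and Lemma A.3 gives
$$\mathbf E\|\hat\theta_3-\bar\beta\|^2\le(1+C\varepsilon+C\eta^2)\,d/(k\phi). \tag{9}$$
Now use $\|x+y\|^2\le(1+\sqrt\varepsilon)\|x\|^2+(1+1/\sqrt\varepsilon)\|y\|^2$. This branch contributes at most
$$\big(p+C\sqrt\varepsilon+C_\varepsilon\eta^2+o(1)\big)V/k$$
to the risk. Adding $1-p$ times (8) proves the bound on $R_\eta$.

**Step 3: the linear model.** Let $h=0$. Then $\bar\beta=\theta$, $v=0$ and $\hat\theta_1-\theta=\zeta_1$. By (9), it suffices to show that alarms contribute $o(d/(kg))$.

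The inequality of Laurent and Massart [10, Lemma 1] gives
$$\mathbf P\big(T>2\|\Lambda\|_F\sqrt x+2\|\Lambda\|x\big)\le e^{-x}.$$
Taking $x=c\varepsilon^4V$, we get $\mathbf P(\text{alarm})\le e^{-c\varepsilon^4V}\to0$.

By Cauchy–Schwarz, $\Delta\le C\|\zeta_1\|$. The first term of (6) therefore contributes at most
$$C\,\mathbf E[\|\zeta_1\|^2;\text{alarm}]\le\frac{Cd}{m\phi}\,\mathbf P(\text{alarm})^{1/2}=o\Big(\frac d{kg}\Big).$$
The second term contributes at most $(Cd/k)\,\mathbf P(\text{alarm},\,I<M)$. It remains to show that this probability is $o(1/g)$.

If $g$ is moderate, then $g\,\mathbf P(\text{alarm})\le\exp(\varepsilon^5d-c\varepsilon^4V)\to0$, provided $\varepsilon_0$ is small.

If $g$ is large, then $\|\zeta_1\|^2\le C_\varepsilon\log g/(k\phi)$ except with probability $g^{-2}$. On that event every probed point has $|F(X)|\le C_\varepsilon\log g/\sqrt{kg}$. Take the sum of the first $im\le k$ confirmation residuals and divide it by $\sqrt{im}$. The result differs from a standard normal variable by at most $C_\varepsilon\log g/\sqrt g=o(1)$. Hence
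$$\mathbf P(\text{alarm},\,I<M)\le g^{-2}+2M\exp\Big(-\tfrac12\big((1+\varepsilon)\sqrt{2\log g}-o(1)\big)^2\Big)=o(1/g).$$
This proves the bound on $R_0$.

For the last assertion of the theorem, let $\varepsilon\to0$ slowly enough that $C_\varepsilon\eta^2$ and the $o(1)$ terms still vanish. ∎

## D Proof of Corollary 3.2

By rotation invariance, $\mathbf E_{\bar{\mathbf D}}XX^T=\phi I$. Let $\bar\Phi$ be the standard normal tail, and define $y\ge0$ by $\bar\Phi(y)=k/n$. The Gaussian isoperimetric inequality [11], applied to the ball of radius $\Gamma$, gives $\mathbf P(\|X\|>\Gamma+s)\le\bar\Phi(y+s)$. Since $\bar\Phi(y+s)\le e^{-s^2/2}\bar\Phi(y)$,
$$\mathbf P_{\bar{\mathbf D}}(\|X\|>\Gamma+s)\le e^{-s^2/2},\qquad \Gamma\le\sqrt{\phi d}\le\Gamma+\sqrt2. \tag{10}$$

Under $\bar{\mathbf D}$ the direction $X/\|X\|$ is uniform, and
$$|\langle u,X\rangle|\le\Gamma\,|\langle u,X/\|X\|\rangle|+(\|X\|-\Gamma).$$
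So $X/\sqrt\phi$ is subgaussian with an absolute constant, and the assumptions of Section 2 hold.

The bounds $y\le\Gamma\le\sqrt d+\sqrt{2\log(n/k)}$ and $\phi\ge1$ give the stated order of $\phi$. Finally, $\kappa^2=2/\pi$, and $d-1\le A\le d$ by the Gaussian Poincaré inequality. Apply Theorem 3.1. ∎

## E Proof of Theorem 4.1

Write $(x_i,y_i)$ for the labeled points, in order. The selection rule does not depend on $f$ except through earlier labels. So the likelihood of everything the algorithm sees depends on $f$ only through $\prod_i\exp(-(y_i-f(x_i))^2/2)$.

The first lemma is a form of the van Trees inequality [7].

**Lemma E.1.** *Let $v:\mathbb R^d\to\mathbb R^d$ be square integrable under $\mathbf D$, and let $f_a=\langle a,v(\cdot)\rangle$ for $\|a\|\le r$. If $\mathbf E_{f_a}\sum_i\|v(x_i)\|^2\le Q$ for all such $a$, then*
$$\sup_a\mathbf E_{f_a}\|\hat\beta-\beta(f_a)\|^2\ge\frac{(\mathbf E_{\mathbf D}\langle X,v(X)\rangle)^2}{Q+\pi^2d^2/r^2}.$$

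*Proof.* Give $a$ independent coordinates with density proportional to $\cos^2(\pi\sqrt d\,a_j/(2r))$ on $|a_j|\le r/\sqrt d$. The score of this prior has second moment $\pi^2d^2/r^2$. Given $a$, the score of the likelihood is $\sum_iv(x_i)e_i$. This is a martingale sum, with mean zero and second moment at most $Q$.

Let $S$ be the sum of the two scores, so that $\mathbf E\|S\|^2\le Q+\pi^2d^2/r^2$. Integration by parts in $a$ gives
$$\mathbf E\langle\hat\beta-\beta(f_a),S\rangle=\mathrm{Tr}\,\frac{\partial\beta(f_a)}{\partial a}=\mathbf E_{\mathbf D}\langle X,v(X)\rangle.$$
Apply Cauchy–Schwarz. ∎

**Lemma E.2.** *Suppose $\log g\ge cd$ and the algorithm has gain $g$. Fix $\gamma\in(0,1)$. Let $f$ satisfy $k\|\beta(f)\|^2\ge cd$ and*
$$\mathbf P_f\Big(\sum_if(x_i)^2\le2(1-\gamma)\log g\Big)\to1.$$
*Then $\mathbf E_f\|\hat\beta-\beta(f)\|^2\ge(1-o(1))\|\beta(f)\|^2$.*

*Proof.* Here $g\to\infty$. Let $E=\{\|\hat\beta\|\ge g^{-\gamma/8}\|\beta(f)\|\}$. The risk at the zero function is at most $2d/(kg)$, so Markov's inequality gives $\mathbf P_0(E)\le Cg^{\gamma/4-1}$.

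Under $\mathbf P_f$,
$$\log\frac{d\mathbf P_f}{d\mathbf P_0}=\frac12\sum_if(x_i)^2+\sum_if(x_i)e_i .$$
Stop the last sum just before $\sum_if(x_i)^2$ exceeds $2\log g$. The stopped sum has variance at most $2\log g$. So the likelihood ratio is at most $g^{1-\gamma/2}$ with $\mathbf P_f$-probability tending to one. It follows that
$$\mathbf P_f(E)\le g^{1-\gamma/2}\,\mathbf P_0(E)+o(1)\to0.$$
Outside $E$, the loss is at least $(1-g^{-\gamma/8})^2\|\beta(f)\|^2$. ∎

We now prove the theorem. Lemma E.1 with $v(x)=x/\|x\|$ (and $v(0)=0$), $r=\eta$ and $Q=k$ gives, by (3),
$$R_\eta\ge\frac A{k+\pi^2d^2/\eta^2}=(1-o(1))\frac Ak.$$

It remains to treat subsequences on which $2\kappa^2\log g>A$, so that $\log g\ge cd$. Let $u$ attain $\kappa$, and set
$$f(x)=\delta\,\mathrm{sign}\langle u,x\rangle,\qquad k\delta^2=2(1-\gamma)\log g .$$
By (3), $f\in\mathcal F_\eta$. We have $\|\beta(f)\|\ge\langle u,\beta(f)\rangle=\kappa\delta$. Moreover $\sum_if(x_i)^2\le k\delta^2$, wherever the algorithm queries. Lemma E.2 gives
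$$R_\eta\ge(1-\gamma-o(1))\,2\kappa^2\log g/k,$$
and $\gamma$ is arbitrary. ∎

## F Proof of Theorem 4.2

**(a)** By (3), we can choose $L\to\infty$ with $L^2d^2=o(k\eta^2)$. Apply Lemma E.1 with
$$v(x)=x\,\mathbf 1\{x\notin\mathcal T,\ \|x\|\le L\sqrt d\},\qquad r=\eta/(L\sqrt d).$$
Draws from $\bar{\mathbf D}$ contribute nothing, so we may take $Q=kd$. Since $k/n\to0$, we have $\mathbf E\langle X,v(X)\rangle=(1-o(1))d$. Hence $R_\eta\ge(1-o(1))d/k$.

If $2\log g>d$, fix a unit vector $u$ and $\gamma<1/2$, and set
$$f(x)=\delta\langle u,x\rangle\,\mathbf 1\{x\notin\mathcal T,\ |\langle u,x\rangle|\le\eta/\delta\},\qquad k\delta^2=2(1-2\gamma)\log g.$$
Since $\eta/\delta\to\infty$, we have $\|\beta(f)\|\ge(1-o(1))\delta$. The points drawn from $\mathbf D$ are an initial segment, of length at most $k$, of an i.i.d. sequence. By Chebyshev's inequality, $\sum_if(x_i)^2\le2(1-\gamma)\log g$ with probability tending to one. Apply Lemma E.2 and let $\gamma\to0$.

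**(b)** The law of the selected covariates does not depend on $f$. Lemma E.1 with $v(x)=x$ and $r=k$ shows that gain $g$ requires
$$\mathbf E\sum_i\|x_i\|^2\ge(1-o(1))\,kgd.$$

Let $\rho=\sqrt d+(\phi d)^{1/4}$, and let $N$ be the number of labeled points of norm at most $\rho$. Since $\phi d\to\infty$, (10) gives $\Gamma^2-\rho^2=(\phi-1-o(\phi))d$, which is eventually positive. Every $x$ satisfies
$$\|x\|^2\le\Gamma^2+(\|x\|^2-\Gamma^2)_+-(\Gamma^2-\rho^2)\mathbf 1\{\|x\|\le\rho\}.$$
Sum this over the labeled points, and bound the middle term by its sum over the whole stream. Since $k\Gamma^2+n\mathbf E(\|X\|^2-\Gamma^2)_+=k\phi d$, we obtain
$$\mathbf E\sum_i\|x_i\|^2\le k\phi d-(\Gamma^2-\rho^2)\,\mathbf EN.$$
Comparing the two bounds,
$$\frac{\mathbf EN}k\le\frac{\phi-g}{\phi-1}+o(1).$$

Now apply Lemma E.1 with $v(x)=(x/\|x\|)\mathbf 1\{\|x\|\le\rho\}$, $r=\eta$ and $Q=\mathbf EN$. Since $\mathbf P(\|X\|>\rho)\to0$, the numerator is $(1-o(1))A$. This proves the first claim.

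Finally let $g=\phi$, so that $\mathbf EN=o(k)$. On subsequences where $V=A$, the first claim gives $kR_\eta/V\to\infty$. Otherwise $\log g\ge cd$. Fix any $B\ge1$ and set
$$f(x)=\delta\,\mathrm{sign}\langle u,x\rangle\,\mathbf 1\{\|x\|\le\rho\},\qquad k\delta^2=B\log g.$$
Then $f\in\mathcal F_\eta$ and $\|\beta(f)\|\ge(\kappa-o(1))\delta$. Also $\sum_if(x_i)^2\le\delta^2N=o(\log g)$ in probability. Lemma E.2 gives $kR_\eta/V\ge B/2-o(1)$, and $B$ is arbitrary. ∎
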